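\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{Ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}

\title{\bf A short proof of the convergence rate for the covariate-dependent Cholesky decomposition, with corrected tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

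\begin{document}
\maketitle

\begin{abstract}
Kim and Zhang (2026) estimate a covariate-dependent Cholesky factor by a sparse group lasso. For $n$ subjects, $p$ responses, $q$ covariates, $s$ nonzero coefficients and $s_g\ge1$ effective covariates, their main theorem bounds the squared $\ell_2$ error by a multiple of $H/n$, where $H=s_g\log(eq/s_g)+2s\log(ep)$. We give a short, self-contained proof of this rate. It rounds the score to an integer vector, and its only probabilistic tools are Markov's inequality and the union bound. We work under their sub-Gaussian and eigenvalue assumptions, read conditionally on the covariates, and require $n\gtrsim H^3$, which their growth assumption implies. Their bound on the size of the fitted model is not needed. The printed statement requires one correction: its two tuning parameters must be exchanged. With the printed values we prove the rate $(s/s_g)H/n$, and we show by example that the extra factor cannot be removed.
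\end{abstract}

\section{Introduction}\label{sec:intro}

Covariance regression describes how the dependence among several responses changes with the characteristics of a subject \citep{hoff2012}. In genetics, for example, it is used to find variants that alter the co-expression of genes. \citet{kim2026} obtain positive definite estimates for every subject by letting the modified Cholesky factor \citep{pourahmadi1999} vary linearly with the covariates. They fit this model by a sparse group lasso \citep{simon2013}. Their Theorem~1 states that the squared error is of order $H/n$, with failure probability exponentially small in $H$, where
\begin{equation}\label{eq:H}
H=s_g\log(eq/s_g)+2s\log(ep).
\end{equation}
Here $s$ counts the nonzero coefficients and $s_g$ the effective covariates. The interest of the bound is that $\log q$ is paid once per effective covariate, whereas the usual lasso bound pays it once per coefficient.

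Bounds of this form were developed for Gaussian graphical regression by \citet{zhang2023,zhang2025}; see also \citet{liu2024}. In that approach, the errors are projected on the true and selected predictors. The projection is controlled by a tail bound for quadratic forms, uniformly over candidate supports. The result involves the random size of the selected model, so it is combined with a second bound derived from the optimality conditions. The argument also needs an a priori limit on the model size, and sparse eigenvalue bounds such as those of \citet{kuchibhotla2022}. \citet{kim2026} likewise use a tail bound for quadratic forms and a limit on the model size. Their supplement was not available to us, so our account of their proof rests on their main text.

Other arguments are known for ordinary linear regression. \citet{cai2022} construct a dual certificate under an irrepresentable condition. \citet{li2023} follow \citet{bellec2018slope} in combining sorted norms with Gaussian concentration. \citet{zhang2024} analyze an iterative hard thresholding algorithm under a restricted isometry condition. However, these results do not apply directly to the Cholesky model, in which the errors of one regression enter the predictors of the next.

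In this paper, we prove the rate by testing the score against one fixed set of at most $e^H$ integer vectors. A rounding argument shows that these tests control the stochastic term in every direction. As a result, the proof never examines the selected model, and it uses no projections, optimality conditions, covering numbers or tail bounds for quadratic forms. The two probability estimates that remain are proved directly. The assumptions are those of \citet{kim2026}, read conditionally on the covariates, without the limit on the model size.

The theorem cannot be proved exactly as printed. The value that \citet[Theorem~2]{zhang2025} give to the group penalty is given by \citet{kim2026} to the element-wise penalty, and vice versa. This appears to be a transcription error, and we show that it makes the statement false. Our proof covers both assignments at once. It gives the full rate for the corrected assignment, and it gives the printed statement whenever $s=\mathcal{O}(s_g)$.

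The ingredients have precedents. The closest is in \citet[Section~2.2]{zhang2024}, who threshold the noise first by entries and then by groups, and argue by contradiction that little survives. The splitting of the dual ball of the penalty into an entrywise part and a groupwise part appears in \citet{ndiaye2016}. Discretization by a lattice is familiar from random graph theory \citep{feige2005}, and we count lattice points as in Maurey's empirical method \citep{pisier1981}. We also use classical truncation \citep{nagaev1979}, the exponential supermartingale \citep{delapena2009}, entrywise approximation of the Gram matrix \citep{vandegeer2009} and the basic inequality for the lasso \citep{bickel2009,bellec2018slope}. Our contributions are the rounding statement in Proposition~\ref{prop:round}, the short proof built on it, and the correction.

Sections~\ref{sec:model} and~\ref{sec:est} recall the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} comments on their scope. All proofs are given in full in the appended Supplementary Materials.

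\section{Sequential Regressions with Covariates}\label{sec:model}

Throughout, $p\ge2$, $q\ge1$ and $[m]=\{1,\ldots,m\}$. A coefficient vector $\bv\in\mathbb{R}^d$ has entries $v_{t,j,k}$ for $1\le j<t\le p$ and $0\le k\le q$, so that $d=(q+1)p(p-1)/2$. Its $k$th block $\bv_{(k)}$ consists of the entries with last index $k$. We put
$$
\|\bv\|_G=\sum_{k=1}^q\|\bv_{(k)}\|_2 .
$$
Block $0$ is omitted from this sum, and $\|\bv\|_G\le\|\bv\|_1$.

The data are independent pairs $(\by_i,\bx_i)\in\mathbb{R}^p\times\mathbb{R}^q$, $i\in[n]$. As in \citet{kim2026}, the responses are centered given the covariates. With $x_{i0}=1$, the model is
\begin{equation}\label{eq:model}
y_{it}=m_{it}(\bphi)+\epsilon_{it},\quad t\in[p],\qquad\text{where}\quad
m_{it}(\bv)=\sum_{j<t}\sum_{k=0}^q v_{t,j,k}\,x_{ik}\,y_{ij}.
\end{equation}
Equivalently, $\bT(\bx_i)\by_i=\bm{\epsilon}_i$, where the Cholesky factor $\bT(\bx_i)$ is lower triangular, has unit diagonal, and has entry $-\sum_k\phi_{t,j,k}x_{ik}$ in position $(t,j)$ for $j<t$. We write $\bSigma(\bx_i)=\mathrm{Cov}(\by_i\mid\bx_i)$ and $\sigma_t^2(\bx_i)=\mathrm{Var}(\epsilon_{it}\mid\bx_i)$.

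The true vector $\bphi$ has $s$ nonzero entries, and $s_g$ of the blocks $\bphi_{(1)},\ldots,\bphi_{(q)}$ are nonzero. We take $s_g\ge1$, since the tuning parameters below are otherwise undefined. Thus $1\le s_g\le\min(s,q)$ and $s\le H$.

\section{Estimation}\label{sec:est}

The estimator $\hat\bphi$ is any minimizer over $\bv\in\mathbb{R}^d$ of
\begin{equation}\label{eq:obj}
\frac1{2n}\sum_{i=1}^n\sum_{t=2}^p\{y_{it}-m_{it}(\bv)\}^2+\mP(\bv),\qquad
\mP(\bv)=\lambda\|\bv\|_1+\lambda_g\|\bv\|_G .
\end{equation}
Define the quadratic form $Q$ and the score $\bxi\in\mathbb{R}^d$ by
$$
Q(\bv)=\frac1n\sum_{i,t}m_{it}(\bv)^2,\qquad
\bxi^\top\bv=\frac1n\sum_{i,t}m_{it}(\bv)\,\epsilon_{it}.
$$
Up to a term free of $\bv$, the squared loss at $\bphi+\bv$ equals $Q(\bv)/2-\bxi^\top\bv$.

For a constant $C>0$, we consider two choices of tuning parameters:
\begin{alignat}{3}
&\text{corrected:}\qquad&\lambda&=C\sqrt{H/(ns)},\qquad&\lambda_g&=C\sqrt{H/(ns_g)};\label{eq:corrected}\\
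&\text{printed:}\qquad&\lambda&=C\sqrt{H/(ns_g)},\qquad&\lambda_g&=C\sqrt{H/(ns)}.\label{eq:printed}
\end{alignat}
The choice \eqref{eq:printed} is equation (12) of \citet{kim2026}, rewritten using \eqref{eq:H}.

\section{Theoretical Properties}\label{sec:theory}

The analysis must handle a penalty with two levels of sparsity, predictors that depend on earlier errors, and interaction terms that need not be sub-Gaussian. We treat these by rounding, successive conditioning and truncation, respectively. The conditions are numbered as in \citet{kim2026}, and $K$, $K_x$, $\kappa_0$, $\kappa_1$ are positive constants.

\begin{Ass}\label{ass1}
Given $\bx_i$, the errors $\epsilon_{i1},\ldots,\epsilon_{ip}$ are independent and centered, and $\E(e^{\theta\epsilon_{it}}\mid\bx_i)\le e^{K^2\theta^2/2}$ for all $\theta\in\mathbb{R}$.
\end{Ass}

\begin{Ass}\label{ass2}
The vectors $\bx_i$ are i.i.d.\ and centered, the eigenvalues of $\mathrm{Cov}(\bx_i)$ lie in $[\kappa_0^{-1},\kappa_0]$, and $\E e^{\theta x_{ik}}\le e^{K_x^2\theta^2/2}$ for all $\theta\in\mathbb{R}$ and $k\in[q]$.
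\end{Ass}

\begin{Ass}\label{ass3}
Almost surely, the eigenvalues of $\bSigma(\bx_i)$ lie in $[\kappa_1^{-1},\kappa_1]$.
\end{Ass}

\begin{Ass}\label{ass4}
For some $\delta\in[0,1/6]$, we have $\log(pq)=\mathcal{O}(n^\delta)$ and $s=o(n^\delta)$.
\end{Ass}

For centered variables, these bounds on moment generating functions are equivalent, up to absolute factors, to bounds on $\psi_2$ norms \citep[Proposition~2.5.2]{vershynin2018}. Assumption~\ref{ass1} already bounds the error variances by $K^2$.

\citet{kim2026} leave the conditioning on $\bx_i$ implicit: they call $\sigma_t^2(\bx_i)$ the variance of $\epsilon_{it}$, and write $\mathrm{Cov}(\by_i)$ in Assumption~\ref{ass3}. A bound on the marginal covariance would not suffice. To see this, take $p=2$, let the covariates be $q=\lfloor n^{1/4}\rfloor$ independent random signs, and use Gaussian errors with $\sigma_1^2(\bx)=e^{n(x_1-1)}$ and $\sigma_2^2(\bx)=1$. Under both models $y_2=\pm(1-x_1)y_1+\epsilon_2$, the marginal covariance tends to $\mathrm{diag}(1/2,1)$, and $H\asymp\log n$. The Kullback--Leibler divergence between the two sample distributions is $4ne^{-2n}$, so no estimator is consistent under both.

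The main tool is deterministic. Let $\mU$ be the set of nonzero $\bu\in\mathbb{Z}^d$ such that $\|\bu\|_1\le s$ and at most $s_g$ of the blocks $\bu_{(1)},\ldots,\bu_{(q)}$ are nonzero.

\begin{proposition}\label{prop:round}
We have $|\mU|\le e^H$. If $\bxi\in\mathbb{R}^d$ and $\rho>0$ satisfy $\bxi^\top\bu<\rho\|\bu\|_2$ for every $\bu\in\mU$, then
\begin{equation}\label{eq:round}
\bxi^\top\bv\le\rho\left(\|\bv\|_2+\frac{\|\bv\|_1}{\sqrt s}+\frac{\|\bv\|_G}{\sqrt{s_g}}\right)
\qquad\text{for every }\bv\in\mathbb{R}^d .
\end{equation}
\end{proposition}

Proposition~\ref{prop:round} places no sparsity restriction on $\bv$. It therefore applies to $\hat\bphi-\bphi$ however many variables are selected. The last two terms in \eqref{eq:round} also show why \eqref{eq:corrected} is the natural tuning.

\begin{Th}\label{thm:main}
Let Assumptions~\ref{ass1}--\ref{ass3} hold, let $s_g\ge1$, put $\kappa=\kappa_0\kappa_1$, and fix $C\ge6K\sqrt\kappa$. There is a constant $A$, depending only on $K,K_x,\kappa_0,\kappa_1$, with the following property. If $n\ge AH^3$, then with probability at least $1-2e^{-H}$ every minimizer of \eqref{eq:obj} satisfies
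\begin{alignat}{2}
\|\hat\bphi-\bphi\|_2^2&\le(18\kappa C)^2\,\frac Hn
&&\qquad\text{under the corrected tuning \eqref{eq:corrected}},\label{eq:rate}\\
\|\hat\bphi-\bphi\|_2^2&\le(18\kappa C)^2\,\frac s{s_g}\,\frac Hn
&&\qquad\text{under the printed tuning \eqref{eq:printed}}.\label{eq:rate2}
\end{alignat}
\end{Th}

Assumption~\ref{ass4} gives $H\le2s\log(e^2pq)=o(n^{1/3})$. Hence $n\ge AH^3$ for all but finitely many $n$, and those are covered by enlarging the factor $2$ in the probability bound. Moreover, $H$ is within a factor of two of $s_g\log(eq/s_g)+s\log(ep)$. Thus \eqref{eq:rate} gives both the rate and the probability in Theorem~1 of \citet{kim2026}. It does so without their condition $s_\lambda(\log p+\log q)=\mathcal{O}(\sqrt n)$ on the largest candidate model size $s_\lambda$. When $s=\mathcal{O}(s_g)$, \eqref{eq:rate2} gives their conclusion with the tuning as printed.

The next result shows that the correction cannot be avoided in general. It plays no part in the proof of Theorem~\ref{thm:main}.

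\begin{proposition}\label{prop:lower}
Fix any $C>0$, and let $1\le s_g\le s\le n^{1/10}$ be integer sequences with $s/s_g\to\infty$. There are models with these sparsity levels that satisfy Assumptions~\ref{ass1}--\ref{ass4} and $d(\log p+\log q)=o(\sqrt n)$, in which, with probability tending to one, every minimizer of \eqref{eq:obj} under the printed tuning \eqref{eq:printed} satisfies
$$
\|\hat\bphi-\bphi\|_2^2\ge\Big(\frac C{12}\Big)^2\,\frac s{s_g}\,\frac Hn .
$$
\end{proposition}

Since $s_\lambda\le d$ and $H=o(n)$, these models also meet the conditions of \citet{kim2026} on the model size and the sample size. The loss comes from the shrinkage that an oversized $\ell_1$ penalty imposes on large coefficients, an effect studied in general by \citet{bellec2018bias}.

\section{Discussion}\label{sec:disc}

The correction concerns only the theoretical choice of $(\lambda,\lambda_g)$. The numerical results of \citet{kim2026} use cross validation and are unaffected.

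The proof of Theorem~\ref{thm:main} uses $s$ and $s_g$ only as integer upper bounds on the two sparsity levels, subject to $1\le s_g\le\min(s,q)$. A model with no effective covariate is therefore covered by taking $s_g=1$. The condition $n\ge AH^3$ enters only through the comparison of $Q$ with its mean, and we make no claim that it is optimal. Like the original theorem, ours concerns the coefficients $\bphi$ and does not address the estimation of the error variances.

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of Proposition~\ref{prop:round}}

To count $\mU$, first choose $s_g$ of the blocks $1,\ldots,q$. This can be done in $\binom q{s_g}\le(eq/s_g)^{s_g}$ ways. Together with block $0$, they contain $N=(s_g+1)p(p-1)\le2sp(p-1)$ signed coordinate vectors. An element of $\mU$ supported on these blocks is the sum of a multiset of at most $s$ such vectors. The number of multisets is
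$$
\binom{N+s}{s}\le\{e(N+s)/s\}^s\le(2ep^2)^s\le(ep)^{2s}.
$$
Hence $|\mU|\le e^H$.

For \eqref{eq:round}, rescale $\bxi$ so that $\rho=\sqrt s$. Round each entry of $\bxi$ toward zero to obtain $\bw\in\mathbb{Z}^d$. Form $\bz$ from $\bw$ by keeping block $0$ and the $s_g$ other blocks of largest $\ell_2$ norm, and setting the rest to zero.

We claim that $\|\bz\|_2^2<s$. Otherwise, walk from $\mathbf 0$ to $\bz$, at each step moving one coordinate one unit away from zero. Stop at the first point $\bu$ with $\|\bu\|_2^2\ge s$. Each step raises the squared norm by at least one, so at most $s$ steps are taken and $\bu\in\mU$. Each entry of $\bu$ lies between zero and the corresponding entry of $\bxi$. Therefore
$$
\bxi^\top\bu\ge\|\bu\|_2^2\ge\sqrt s\,\|\bu\|_2,
$$
contrary to the hypothesis.

By the claim, each discarded block of $\bw$ has squared norm at most $\|\bz\|_2^2/s_g<s/s_g$. Also $\|\bxi-\bw\|_\infty\le1$. Consequently,
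$$
\bxi^\top\bv=\bz^\top\bv+(\bxi-\bw)^\top\bv+(\bw-\bz)^\top\bv
\le\sqrt s\,\|\bv\|_2+\|\bv\|_1+\sqrt{s/s_g}\,\|\bv\|_G,
$$
which is \eqref{eq:round}. \qed

\section{Proof of Theorem~\ref{thm:main}}

Put
$$
L=4\max(1,K_x,\kappa_1K)^2,\qquad A=(6480\,\kappa L^2)^3,\qquad b=n^{1/3},\qquad \rho=K\sqrt{8\kappa H/n}.
$$
Note that $\kappa_0,\kappa_1\ge1$, and that $n\ge AH^3$ means $b\ge6480\,\kappa L^2H$.

\paragraph{Step 1: the design.}
Write $m_{it}(\bv)=\sum_{j<t}g_{tj}y_{ij}$ with $g_{tj}=\sum_{k=0}^qv_{t,j,k}x_{ik}$. By Assumption~\ref{ass3}, $\E\{m_{it}(\bv)^2\mid\bx_i\}$ is within a factor $\kappa_1$ of $\sum_jg_{tj}^2$. By Assumption~\ref{ass2}, $\E g_{tj}^2$ is within a factor $\kappa_0$ of $\sum_kv_{t,j,k}^2$. Hence
\begin{equation}\label{eq:mean}
\kappa^{-1}\|\bv\|_2^2\le\E Q(\bv)\le\kappa\|\bv\|_2^2 .
\end{equation}

Each row of $\bT(\bx_i)$ has an entry equal to one, so $\sigma_t^2(\bx_i)\ge\kappa_1^{-1}$. Given $\bx_i$, we can write $y_{ij}=\sum_tc_t\epsilon_{it}$, where $\sum_tc_t^2\sigma_t^2(\bx_i)=\bSigma(\bx_i)_{jj}\le\kappa_1$. Thus $\sum_tc_t^2\le\kappa_1^2$, and $\E e^{\theta y_{ij}}\le e^{\kappa_1^2K^2\theta^2/2}$. Average this bound, and the one for $x_{ik}$, over $\theta\sim N(0,2/L)$. This gives $\E e^{Z^2/L}\le2$ when $Z$ is any $y_{ij}$ or $x_{ik}$; for $x_{i0}=1$ the inequality is immediate.

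Each entry of the matrix of $Q$ is either zero or of the form $L^2n^{-1}\sum_iW_i$, with independent $W_i=x_{ik}x_{il}y_{ij}y_{ih}/L^2$. Since $|Z_1Z_2Z_3Z_4|^{1/2}\le\sum_rZ_r^2/4$, convexity gives $\E e^{\sqrt{|W_i|}}\le2$. Let $V_i=\min(W_i,b^2)/(2b)$, so that $V_i\le\sqrt{|W_i|}/2$. Using $e^V\le1+V+V^2e^{\max(V,0)}/2$, and $r^4e^{r/2}\le76e^r$ for $r\ge0$, we get
$$
\E e^{V_i}\le1+\frac{\E W_i}{2b}+\frac{\E\big(W_i^2e^{\sqrt{|W_i|}/2}\big)}{8b^2}
\le\exp\Big(\frac{\E W_i}{2b}+\frac{19}{b^2}\Big).
$$
As $n=b^3$, Markov's inequality yields
$$
P\Big\{\frac1n\sum_i(W_i-\E W_i)>\frac{40}b\Big\}
\le P\big(\max_iW_i>b^2\big)+P\Big\{\sum_i\Big(V_i-\frac{\E W_i}{2b}\Big)>20b\Big\}
\le(2n+1)e^{-b}.
$$
The same bound holds for $-W_i$. There are $d^2\le e^{2H}$ entries, because $\mU$ contains every coordinate vector. So the event $\mE_1$ on which
\begin{equation}\label{eq:gram}
|Q(\bv)-\E Q(\bv)|\le40L^2\|\bv\|_1^2/b\qquad\text{for all }\bv
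\end{equation}
fails with probability at most $(4b^3+2)e^{2H-b}$. This is at most $e^{-H}$, since $b\ge30H\ge30$. Finally, $81s\cdot40L^2/b\le1/(2\kappa)$, so on $\mE_1$ the bounds \eqref{eq:mean} and \eqref{eq:gram} give
\begin{equation}\label{eq:cone}
\|\bv\|_2^2/(2\kappa)\le Q(\bv)\le2\kappa\|\bv\|_2^2
\qquad\text{whenever }\|\bv\|_1\le9\sqrt s\,\|\bv\|_2 .
\end{equation}

\paragraph{Step 2: the score.}
Fix $\bu\in\mU$ and let $\bv=\bu/\|\bu\|_2$. Given the covariates, all the errors are independent, and $m_{it}(\bv)$ depends only on $\epsilon_{i1},\ldots,\epsilon_{i,t-1}$. Integrate out the errors in the order $t=p,p-1,\ldots,2$. Assumption~\ref{ass1} gives, for every $\theta$,
$$
\E\exp\big\{n\theta\,\bxi^\top\bv-nK^2\theta^2Q(\bv)/2\big\}
=\E\prod_{i,t}\exp\big\{\theta m_{it}(\bv)\epsilon_{it}-K^2\theta^2m_{it}(\bv)^2/2\big\}\le1 .
$$
The unit vector $\bv$ has at most $s$ nonzero entries, so $Q(\bv)\le2\kappa$ on $\mE_1$ by \eqref{eq:cone}. Take $\theta=\rho/(2\kappa K^2)$. On $\mE_1\cap\{\bxi^\top\bv\ge\rho\}$, the exponent on the left is then at least $n\rho^2/(4\kappa K^2)=2H$. By Markov's inequality, this event has probability at most $e^{-2H}$. Since $|\mU|\le e^H$, the event
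$$
\mE=\mE_1\cap\{\bxi^\top\bu<\rho\|\bu\|_2\text{ for all }\bu\in\mU\}
$$
has probability at least $1-2e^{-H}$.

\paragraph{Step 3: the basic inequality.}
Work on $\mE$, and let $\bDelta=\hat\bphi-\bphi$ and $R=C\sqrt{H/n}$. The choice of $C$ ensures $\rho\le R/2$. Both tunings satisfy
$$
\lambda_g\sqrt{s_g}\le R\le\lambda\sqrt s,\qquad
R\Big(\frac{\|\bDelta\|_1}{\sqrt s}+\frac{\|\bDelta\|_G}{\sqrt{s_g}}\Big)\le\mP(\bDelta).
$$
Under \eqref{eq:corrected} these are equalities. Under \eqref{eq:printed} the first follows from $s_g\le s$, and the slack in the second is $R(s_g^{-1/2}-s^{-1/2})(\|\bDelta\|_1-\|\bDelta\|_G)\ge0$. Proposition~\ref{prop:round} now gives
\begin{equation}\label{eq:noise}
2\bxi^\top\bDelta\le\lambda\sqrt s\,\|\bDelta\|_2+\mP(\bDelta).
\end{equation}

Let $\mathcal S$ be the support of $\bphi$. Then
$\|\bphi\|_1-\|\hat\bphi\|_1\le2\|\bDelta_{\mathcal S}\|_1-\|\bDelta\|_1\le2\sqrt s\,\|\bDelta\|_2-\|\bDelta\|_1$.
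The same argument for blocks gives $\|\bphi\|_G-\|\hat\bphi\|_G\le2\sqrt{s_g}\,\|\bDelta\|_2-\|\bDelta\|_G$. Hence
\begin{equation}\label{eq:pen}
\mP(\bphi)-\mP(\hat\bphi)\le4\lambda\sqrt s\,\|\bDelta\|_2-\mP(\bDelta).
\end{equation}
Since $\hat\bphi$ minimizes \eqref{eq:obj}, we have $Q(\bDelta)\le2\bxi^\top\bDelta+2\{\mP(\bphi)-\mP(\hat\bphi)\}$. By \eqref{eq:noise} and \eqref{eq:pen},
$$
Q(\bDelta)+\mP(\bDelta)\le9\lambda\sqrt s\,\|\bDelta\|_2 .
$$
Dropping $Q(\bDelta)$ shows that $\|\bDelta\|_1\le9\sqrt s\,\|\bDelta\|_2$, so \eqref{eq:cone} applies to $\bDelta$. Dropping $\mP(\bDelta)$ then gives $\|\bDelta\|_2\le18\kappa\lambda\sqrt s$. Substituting the two values of $\lambda$ proves \eqref{eq:rate} and \eqref{eq:rate2}. \qed

\section{Proof of Proposition~\ref{prop:lower}}

Take $p=2s$ and $q=s_g$. Let the covariates be independent uniform random signs, and let the errors be independent standard normal variables, independent of the covariates. For $r\in[s]$, set
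$$
y_{2r-1}=\epsilon_{2r-1},\qquad y_{2r}=x_{\min(r,s_g)}\,y_{2r-1}+\epsilon_{2r}.
$$
Then $\bphi$ has $s$ entries equal to one, spread over $s_g$ blocks, and its other entries vanish. In particular, $\bphi\in\mU$. The matrix $\bSigma(\bx)$ is block diagonal with blocks $\left(\begin{smallmatrix}1&\pm1\\ \pm1&2\end{smallmatrix}\right)$, whose eigenvalues are $(3\pm\sqrt5)/2$. So Assumptions~\ref{ass1}--\ref{ass4} hold with $K=K_x=\kappa_0=1$, $\kappa_1=3$ and $\delta=1/6$. Also $d\le4s^3\le4n^{3/10}$, which gives $d(\log p+\log q)=o(\sqrt n)$.

Steps 1 and 2 above do not involve $C$, and $H\to\infty$, so $P(\mE)\to1$. Work on $\mE$ with $n$ large, and let $\bDelta=\hat\bphi-\bphi$. Since $\|\bv\|_1^2\le d\|\bv\|_2^2$ and $d/b\to0$, the bounds \eqref{eq:mean} and \eqref{eq:gram} give $Q(\bv)\le6\|\bv\|_2^2$ for every $\bv$. Under \eqref{eq:printed},
$$
\lambda\sqrt s\to0\qquad\text{and}\qquad\frac{\rho}{\lambda\sqrt s}=\frac1C\sqrt{\frac{24s_g}{s}}\to0 .
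$$
We must show that $\|\bDelta\|_2\ge\lambda\sqrt s/12$, so we may assume that $\|\bDelta\|_2<1$. Then $\hat\bphi$ is positive on the support of $\bphi$.

For small $\theta>0$, replacing $\hat\bphi$ by $\hat\bphi-\theta\bphi$ lowers its $\ell_1$ norm by $\theta s$ and does not raise the norm of any block. By the Cauchy--Schwarz inequality, the derivative of the squared loss with respect to $\theta$ at zero is at most $\{Q(\bphi)Q(\bDelta)\}^{1/2}+\bxi^\top\bphi$. The minimality of $\hat\bphi$ therefore forces
$$
\lambda s\le\{Q(\bphi)Q(\bDelta)\}^{1/2}+\bxi^\top\bphi\le6\sqrt s\,\|\bDelta\|_2+\rho\sqrt s .
$$
Hence $\|\bDelta\|_2\ge(\lambda\sqrt s-\rho)/6\ge\lambda\sqrt s/12$ for large $n$. \qed

\end{document}
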